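# Distributed Sparse Linear Regression With Gaussian Designs: The Exact Error Under Subquadratic Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*—Networked agents can reproduce the centralized Lasso fit by exchanging vectors of the model length $p$. This paper determines when they can also match the best centralized estimator, and what they lose otherwise. The setting has i.i.d. Gaussian designs, Gaussian noise, i.i.d. coefficients with a known bounded prior, and a fixed number of agents whose sample sizes are proportional to $p$. Protocols may use any number of rounds and unlimited local computation. For all but countably many noise levels, a scalar recursion gives the smallest limiting error attainable with $o(p^2)$ bits, and $O(p\log p)$ bits come arbitrarily close to it. This error depends on the division of the data only through the size of the largest agent. For binary coefficients, in the limit $p\to\infty$ followed by vanishing density, the result becomes a sharp recovery threshold. At signal-to-noise ratio $S$, each sample of the largest agent is worth $\frac12\log(1+S)$ nats, and every other sample is worth $\frac12 S/(1+S)$ nats. In particular, two agents can already fail where a fusion center succeeds.**

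***Index Terms*—Communication complexity, distributed linear regression, phase transitions, sparse estimation.**

## I. Introduction

SUPPOSE that a sparse vector $\beta\in\mathbb R^p$ is to be estimated from $N$ noisy linear measurements divided among $J$ agents. When $N$ is comparable to $p$, pooling the data means moving on the order of $p^2$ numbers. Mateos, Bazerque and Giannakis [1] showed that pooling is unnecessary for the Lasso: agents that exchange $p$-dimensional vectors converge to the centralized fit. This leaves a broader question. Is any statistical accuracy lost by keeping the data in place?

For Gaussian designs, two benchmarks are known exactly. One is the centralized minimum mean-square error (MMSE) [2], [3]. The other is the error of Bayes approximate message passing (AMP) [4], [5], which has distributed implementations [6], [7]. For sparse priors the two can be far apart. A network might do better than AMP, since each agent can process its own samples in any way it likes.

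Available lower bounds do not locate the network between these benchmarks. AMP is optimal among first-order methods with a bounded number of iterations [8], and in related models among low-degree polynomials [9], but both results restrict the computation. Communication bounds for sparse regression [10] and quadratic memory bounds for streaming regression [11], [12] allow unlimited computation. They concern other regimes, and hold up to unspecified factors.

This paper finds the optimal error for every fixed number of agents and every division of the samples into linear shares. The answer is obtained by exact coordinate minimization of a potential with one variable per agent. An agent can cross a barrier of this potential by moving its own variable. Crossing a barrier that requires two variables to move together takes $\Omega(p^2)$ bits. The main tool is an inequality that bounds the potential by an information quantity that communication cannot increase.

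Several ingredients are borrowed. Monotonicity of total correlation under public discussion comes from secret-key agreement [13]. Weak side observations are a standard way to concentrate posterior overlaps [14]. The analysis of the protocol uses Gaussian conditioning [15], [5] and an interpolation bound of the kind introduced in [16].

Section II states the result and applies it to sparse recovery. Section III develops the information inequality. Section IV gives an optimal protocol, Section V gives the converse, and Section VI discusses the scope. Proofs are in the Appendix.

## II. Problem Statement With Sparse Recovery as a Motivating Application

Agent $j\in\{1,\dots,J\}$ observes $X_j\in\mathbb R^{N_j\times p}$ and

$$y_j=X_j\beta+\eta_j.\tag{1}$$

The entries of $X_j$ are $\mathcal N(0,1/p)$, and those of $\eta_j$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The entries of $\beta$ have a nondegenerate law $\pi$ on $[-M,M]$. All these variables are independent, and the parameters are known. As $p\to\infty$, $J$ is fixed and $N_j/p\to\delta_j>0$. Put $\delta:=\sum_j\delta_j$ and $\alpha:=\delta_1=\max_j\delta_j$. The error of an estimate $m$ is $\operatorname{err}(m):=\|\beta-m\|^2/p$. Logarithms are natural, and "the cube" means $[-M,M]^p$.

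In a *protocol*, agents broadcast bits. Earlier bits determine who speaks next. Each bit is an arbitrary randomized function of the speaker's data and the earlier bits. At the end, one agent outputs an estimate. This model includes algorithms confined to neighbor-to-neighbor messages. Conversely, broadcasts can be relayed over any connected graph at a cost factor of at most $J$.

For a standard normal $Z$, let $\mathsf i(g):=I(\beta_1;\sqrt g\,\beta_1+Z)$. This function is concave, and $\operatorname{mmse}(g)=2\mathsf i'(g)$ is the MMSE of the same scalar channel [17]. Define

$$f(u):=\tfrac12\big(\sigma^2u-1-\log(\sigma^2u)\big),\qquad F(u,v):=\mathsf i\big((\delta-\alpha)u+\alpha v\big)+\alpha f(v),$$

and consider the recursion

$$u_0:=0,\qquad u_{k+1}:=\text{the smallest global minimizer of }F(u_k,\cdot)\text{ on }(0,\infty).\tag{2}$$

Every minimizer $v$ of $F(u,\cdot)$ satisfies

$$1/v=\sigma^2+\operatorname{mmse}\big((\delta-\alpha)u+\alpha v\big).\tag{3}$$

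By Lemma 3 below, $u_k$ increases to a limit $u^*$, and

$$E^*(\sigma):=1/u^*-\sigma^2=\operatorname{mmse}(\delta u^*)$$

is nondecreasing in $\sigma$. Its one-sided limits $E^*(\sigma-)$ and $E^*(\sigma+)$ therefore agree outside a countable set.

**Theorem 1:** *Under model (1), the following hold for every $\epsilon>0$.*

*a) There are protocols with $O(p\log p)$ bits that give all agents a common estimate $\hat\beta$ with $\Pr[\operatorname{err}(\hat\beta)\le E^*(\sigma+)+\epsilon]\to1$.*

*b) Every sequence of protocols with $o(p^2)$ bits has $\Pr[\operatorname{err}(\hat\beta)\le E^*(\sigma-)-\epsilon]\to0$.*

*Remark 1 (The Two Extremes):* If $\alpha=\delta$, then $F$ is the centralized potential of [2], [3]. If $\alpha<\sigma^4/M^4$, then $F(u,\cdot)$ is strictly convex on $(0,\sigma^{-2}]$, because $|\operatorname{mmse}'|\le M^4$. In that case $u^*$ is the least solution of $1/u=\sigma^2+\operatorname{mmse}(\delta u)$, which is the AMP fixed point.

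### A. A Sharp Threshold for Sparse Recovery

Let $\pi$ be Bernoulli with mean $\vartheta$, so that about $s:=\vartheta p$ coefficients are nonzero. The all-zero estimate has error close to $\vartheta$.

**Corollary 1:** *Fix $S>0$ and $0<a\le d$. Let $\sigma^2=\vartheta/S$, $\alpha=2a\vartheta\log(1/\vartheta)$ and $\delta=2d\vartheta\log(1/\vartheta)$. As $\vartheta\to0$, the ratios $E^*(\sigma\pm)/\vartheta$ tend to $1$ if $a\log(1+S)+(d-a)S/(1+S)<1$. They tend to $0$ if this quantity exceeds $1$.*

In this iterated limit, the boundary between negligible and almost perfect recovery is

$$N_1\log(1+S)+(N-N_1)\frac{S}{1+S}=2s\log\frac ps.\tag{4}$$

Setting $N_1=N$ gives the centralized all-or-nothing threshold of [18]. With $J$ equal agents, the required sample size grows by the factor

$$\frac{J\log(1+S)}{\log(1+S)+(J-1)S/(1+S)}.$$

This factor exceeds one for every $J\ge2$, and tends to $J$ as $S\to\infty$.

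## III. An Information Inequality for Protocols

### A. A Smoothed Reformulation of the Model

Messages may be discontinuous functions of the data. To allow differentiation, each design is viewed as a noisy copy of a hidden one.

Let $1/\log p\le\theta=o(1)$. Draw $A_j$ with i.i.d. $\mathcal N(0,(1+\theta)/p)$ entries, and set

$$y_j=A_j\beta+w_j,\qquad w_j\sim\mathcal N(0,\varsigma^2(\beta)I),\qquad \varsigma^2(\beta):=\sigma^2-\theta\|\beta\|^2/p.$$

Form $X_j$ and $X_j'$ by adding independent Gaussian noises of entrywise variance $\theta/((1+\theta)p)$ to $A_j/(1+\theta)$. Then $A_j-X_j$ is independent of $X_j$ and has entrywise variance $\theta/p$. Hence $(X_j,y_j)$ obeys (1) exactly.

The protocol runs on the pairs $(X_j,y_j)$. Let $D_j$ consist of $A_j,y_j,X_j,X_j'$ and the private randomness of agent $j$. Write $D=(D_1,\dots,D_J)$.

Let $\Pi_t$ be the transcript at time $t\ge0$, where $\Pi_0$ may already contain some messages. A *stopped transcript* is a pair $W=(\Lambda,\Pi_T)$ with two properties:

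- The label $\Lambda$ takes at most $p^3$ values and determines $T$.
- Each event $\{\Lambda=\lambda\}$ is determined by $\beta$, $(X_j',y_j)_j$ and $\Pi_{T(\lambda)}$.

An ordinary transcript corresponds to a constant label. For a set $\mathcal A$ of agents, define

$$\mathcal B_{\mathcal A}(W):=I(\beta;W)+\sum_{j\in\mathcal A}I(\beta;D_j\mid W).$$

The subscript is dropped when $\mathcal A$ contains all agents. The *total correlation* $\operatorname{TC}(D\mid\mathcal K)$ is the mean relative entropy of the conditional law of $D$ with respect to the product of its conditional marginals.

**Lemma 1:** *Every stopped transcript satisfies:*

*i) $\mathcal B(W)\le\mathcal B(\Pi_0)+O(\log p)$;*

*ii) $\operatorname{TC}(D\mid W,\beta)$ and $I(\beta;D_j\mid W,A_j,y_j)$ are $O(\log p)$;*

*iii) $I(\beta;D_j\mid W,X_j,y_j)$ and $I(\beta;D_j\mid W,X_j',y_j)$ are $O(\theta p)$.*

The next lemma replaces a small amount of information by a short list of guesses.

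**Lemma 2:** *Let $\kappa\to0$ and $\kappa p\to\infty$.*

*i) Suppose that $m$ lies in the cube and $I(\beta;m\mid\mathcal K)=o(\kappa p)$. Draw $\lceil e^{\kappa p}\rceil$ independent samples from the law of $m$ given $\mathcal K$. With probability tending to one, some sample has error at most $\operatorname{err}(m)$.*

*ii) Given a list of this size in the cube, least squares selects an element whose error is within $o_P(1)$ of the smallest. It suffices to use either $r\gg\kappa p$ fresh rows, or an observation $\sqrt h\,\beta+Z$ with fresh standard Gaussian noise and $h\gg\kappa$.*

### B. The Inequality

The knowledge of agent $j$ is measured as follows. Choose a *level* $h_j=h_j(\Lambda)\in[h_-,h_+]$, where $h_-\ge1/\log p$ and $h_+\to0$. Draw $\tilde h_j$ uniformly from $[h_j,2h_j]$, and observe $Y_j=\tilde h_j^{1/2}\beta+Z_j'$ with fresh standard Gaussian noise. Put

$$\mathcal G_j:=(W,A_j,y_j,\tilde h_j,Y_j).$$

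Let $\bar\beta_j$ be the average of $\ell:=\lceil\log p\rceil$ independent posterior samples given $\mathcal G_j$, and define

$$U_j:=\frac1{\sigma^2+\operatorname{err}(\bar\beta_j)}.$$

**Proposition 1:** *Let $W$ be a stopped transcript with entropy $H(W)=o(\theta h_-p^2)$. Suppose that some function $R_0$ of $W$ satisfies*

$$R_0=g\beta+\sqrt g\,Z_0+o_P(\sqrt p),\tag{5}$$

*where $g\ge0$ is constant and $Z_0$ is standard Gaussian, independent of $\beta$ and $(D_j)_{j\in\mathcal A}$. Then*

$$\frac{\mathcal B_{\mathcal A}(W)}p\ \ge\ \mathbb E\Big[\mathsf i\Big(g+\sum_{j\in\mathcal A}\delta_jU_j\Big)+\sum_{j\in\mathcal A}\delta_jf(U_j)\Big]-o(1).\tag{6}$$

*Moreover, let $h\in[h_-,h_+]$, and let $m$ be an estimate in the cube with $I(\beta;m\mid W,A_j,y_j)=o(hp)$. Then, on the event $\{h_j\ge h\}$,*

$$\operatorname{err}(\bar\beta_j)\le\operatorname{err}(m)+o_P(1).\tag{7}$$

The two terms in (6) have separate sources. Each agent can extract a vector that resembles a Gaussian observation of strength $\delta_jU_j$, and these strengths add. After this extraction, its design still holds at least about $p\delta_jf(U_j)$ nats of information on $\beta$.

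## IV. An Optimal Distributed Protocol

Inequality (6) suggests the potential

$$\Psi(v_1,\dots,v_J):=\mathsf i\Big(\sum_j\delta_jv_j\Big)+\sum_j\delta_jf(v_j),\qquad\Psi^*:=\Psi(u^*,\dots,u^*).$$

**Lemma 3:** *The sequence (2) is nondecreasing, and its limit $u^*$ is nonincreasing in $\sigma$. Almost every $\sigma$ is* regular, *in the following sense.*

*i) Each $F(u_k,\cdot)$ has a unique minimizer.*

*ii) For every $\bar u>u^*$ close enough to $u^*$, one has $\Psi\ge\Psi^*$ on $[u^*,\bar u]^J$. Furthermore, there is a $\Delta>0$ such that $\Psi\ge\Psi^*+\Delta$ whenever one coordinate lies in $[\bar u,\sigma^{-2}]$ and all others lie in $[u^*,\bar u]$.*

In Algorithm 1, the largest agent does all the inference, and the others return low-rank summaries of their data. Transmitted numbers are rounded to multiples of $Mp^{-10}$.

---

**Algorithm 1: Regression led by the largest agent**

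Agent 1 sets aside $K$ validation blocks of $\lceil p/(\log p)^{1/4}\rceil$ rows. Its other rows are *open*.

**for** $k=1,\dots,K$ **do**

1. Define $\bar\beta_1$ from the open rows and the current transcript, with $\theta=h_1=1/\log p$. Agent 1 draws $\lceil\exp(p/\sqrt{\log p})\rceil$ samples from the law of $\bar\beta_1$ given those rows and that transcript.
2. Agent 1 opens one validation block and broadcasts the sample $m_k$ that fits this block best.
3. Each agent $j\ne1$ chooses an orthonormal basis $q_0,\dots,q_k$ of $\operatorname{span}(y_j)+X_jL_k$ by Gram–Schmidt, where $L_k:=\operatorname{span}(m_1,\dots,m_k)$. It broadcasts $y_j$ and all pairs $(q_l,X_j^Tq_l)$.

**end for**

Output $m_K$.

---

If $m_k\in L_{k-1}$, a fixed rule enlarges $L_k$ so that $\dim L_k=k$. For $k\ge1$, put $E_k:=1/u_k-\sigma^2$.

**Proposition 2:** *Let $\sigma$ be regular, fix $K\ge1$, and let $\Pi_0$ be the transcript of Algorithm 1. Then $H(\Pi_0)=O(p\log p)$, and $\operatorname{err}(m_K)\to E_K$ in probability. For every $\mathcal A\ni1$ and every admissible $\theta$, condition (5) holds with $g=u_K\sum_{j\notin\mathcal A}\delta_j$, and*

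$$\frac{\mathcal B_{\mathcal A}(\Pi_0)}p\le F(u_K,u_{K+1})+f(u_K)\sum_{j\in\mathcal A\setminus\{1\}}\delta_j+o(1).\tag{8}$$

## V. Optimality Among All Subquadratic Protocols

**Proposition 3:** *Let $\sigma$ be regular and $\epsilon>0$. Every sequence of protocols with $o(p^2)$ bits has $\Pr[\operatorname{err}(\hat\beta)\le E^*(\sigma)-\epsilon]\to0$.*

The proof runs Algorithm 1 before the given protocol. This brings $\mathcal B/p$ down to nearly $\Psi^*$, and by Lemma 1 it cannot rise again. The protocol is then stopped when an agent first gains the ability to beat $E^*$. At that moment only one coordinate has left $[u^*,\bar u]$, so the potential is at least $\Psi^*+\Delta$. By (6), this event must be rare.

Theorem 1 follows from Propositions 2 and 3. Agents can raise $\sigma$ by adding noise to their responses, and regular values are dense. For b), apply Proposition 3 at regular values increasing to $\sigma$. For a), run Algorithm 1 with large $K$ at a slightly larger regular value. Aborting whenever a transmitted number exceeds $p$ in magnitude bounds the cost by $O(p\log p)$ bits, and this happens with vanishing probability.

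## VI. Discussion

In model (1), and away from the exceptional noise levels, subquadratic communication gives centralized accuracy exactly when recursion (2) reaches the centralized optimum. The topology and the sizes of the smaller agents play no role in this criterion. When it fails, further rounds and further computation do not help until the number of bits is of order $p^2$.

These are information-theoretic statements. Algorithm 1 uses superpolynomial computation at one agent, and it discloses the responses of the others, so it offers neither efficiency nor privacy. Correlated designs, unknown priors, and the tradeoff at $cp^2$ bits are not treated.

## Appendix

Two standard facts are used. First, let $Y=\sqrt h\,\beta+Z$ with fresh noise, and let $C=\operatorname{Cov}(\beta\mid\mathcal K,Y)$. Then [17], [14]

$$\frac{d}{dh}I(\beta;Y\mid\mathcal K)=\tfrac12\mathbb E\operatorname{tr}C,\qquad\frac d{dh}\mathbb E\operatorname{tr}C=-\mathbb E\|C\|_F^2,\qquad\mathbb E[C\mid\mathcal K]\preceq I/h.\tag{9}$$

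Second, a law with relative entropy $k$ with respect to $\mathcal N(0,vI)$ can be coupled to that Gaussian with mean squared distance at most $2vk$ (Talagrand's inequality [19]).

### A. Proof of Lemma 1

The chain rule gives

$$\operatorname{TC}(D\mid\mathcal K,Q)=\operatorname{TC}(D\mid\mathcal K)+I(Q;D\mid\mathcal K)-\sum_jI(Q;D_j\mid\mathcal K).\tag{10}$$

Thus revealing $\Lambda$ raises total correlation by at most $H(\Lambda)\le3\log p$. Revealing a discrete function of $(D_j,\mathcal K)$ cannot raise it.

Reveal $\Lambda$ first, and then the messages up to time $T$. Starting from $\mathcal K=\beta$ gives $\operatorname{TC}(D\mid W,\beta)\le H(\Lambda)$. Starting from $\mathcal K=\Pi_0$ gives $\operatorname{TC}(D\mid W)\le\operatorname{TC}(D\mid\Pi_0)+H(\Lambda)$. Next, (10) with $Q=\beta$ reads

$$\mathcal B(W)=I(\beta;D,W)+\operatorname{TC}(D\mid W)-\operatorname{TC}(D\mid W,\beta).$$

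In particular, $\mathcal B(\Pi_0)=I(\beta;D)+\operatorname{TC}(D\mid\Pi_0)$. Since $I(\beta;D,W)\le I(\beta;D)+H(\Lambda)$, part i) follows.

Now apply the same monotonicity to the two parties $D_j$ and $(\beta,(D_l)_{l\ne j})$. For any part $\mathcal K$ of $D_j$, it gives

$$I(\beta;D_j\mid W,\mathcal K)\le I(\beta;D_j\mid\mathcal K)+H(\Lambda).$$

The first term on the right vanishes for $\mathcal K=(A_j,y_j)$. For $\mathcal K=(X_j,y_j)$, compare the conditional law of $A_j-X_j$ with its unconditional law. This bounds the term by $\frac{N_j}2\mathbb E\log(\sigma^2/\varsigma^2)=O(\theta p)$. The same argument applies to $X_j'$. □

### B. Proof of Lemma 2

Let $k$ be the relative entropy of the law of $m$ given $(\beta,\mathcal K)$ with respect to its law given $\mathcal K$. Then $k=o_P(\kappa p)$. Fix $\varepsilon>0$, and let $q$ be an $\varepsilon$-quantile of $\operatorname{err}(m)$ given $(\beta,\mathcal K)$. By data processing, each sample has error at most $q$ with conditional probability at least $e^{-(k+1)/\varepsilon}$. The list therefore contains such a sample with probability tending to one. Since $\Pr[\operatorname{err}(m)<q]\le\varepsilon$, part i) follows.

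On $r$ fresh rows, the mean squared residual of $m$ is $(\sigma^2+\operatorname{err}(m))\chi_r^2/r$. For a Gaussian observation $Y$,

$$\|Y-\sqrt h\,m\|^2-\|Z\|^2=hp\operatorname{err}(m)+2\sqrt h\,Z^T(\beta-m).$$

A union bound over the list gives selection errors $O_P(\sqrt{\kappa p/r})$ and $O_P(\sqrt{\kappa/h})$, respectively. □

### C. Proof of Proposition 1

Fix an agent, drop its index from vectors and matrices, and put $n=N_j$. Brackets $\langle\cdot\rangle$ denote posterior expectation given $\mathcal G$, and $C$ is the posterior covariance. The truth $\beta^0=\beta$ and the samples $\beta^1,\dots,\beta^\ell$ are i.i.d. given $\mathcal G$. All moments of $\|A\|_{\rm op}$ and $\|w\|/\sqrt p$ are bounded.

*Step 1: Overlaps.* Integrating (9) over $\tilde h$ gives

$$\mathbb E\|C\|_F^2\le M^2p/h_-.\tag{11}$$

For a $\mathcal G$-measurable $m$ in the cube, it follows that $(\beta-\langle\beta\rangle)^T(\langle\beta\rangle-m)=o_P(p)$. Also, $\mathbb E\|\bar\beta-\langle\beta\rangle\|^2=O(p/\ell)$. Hence (7) holds for such $m$, including randomized ones. Lemma 2 reduces the general case to this one, with $Y$ used for the selection.

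Define

$$w^a:=y-A\beta^a,\quad\bar w:=y-A\bar\beta,\quad\xi:=\beta-\bar\beta,\quad d:=w-\bar w=-A\xi,$$

$$\gamma:=\frac{\|\bar w\|^2}{p\sigma^4},\qquad V:=\delta_j\sigma^2-\sigma^4\gamma.$$

Given $\mathcal G$, the vector $w^a-\langle w\rangle$ is centered with covariance $ACA^T$. By (11), its inner product with $\langle w\rangle$, or with the residual of any other sample, is $O(p^{4/5})$ in $L^1$. Furthermore, $\|w^a\|^2=n\sigma^2+o(p)$ and $\|\bar w\|^2=\|\langle w\rangle\|^2+o(p)$. Thus $\|w^a-\langle w\rangle\|^2=pV+o(p)$. Expanding $d$ gives, in $L^1$,

$$\begin{gathered}\|d\|^2=pV+o(p),\qquad d^Tw^0=pV+o(p),\qquad d^T\bar w=o(p),\\ \sum_{a=1}^\ell\big|d^Tw^a+pV/\ell\big|=o(p),\qquad\ell\,\langle|d^Tw'|\rangle=o(p).\end{gathered}\tag{12}$$

The last bracket averages over the residual $w'$ of a fresh sample.

*Step 2: The score of the hidden design.* The event that a protocol produces a given transcript is a product event across agents. The copies $X_l$ and $X_l'$ are conditionally independent. Therefore

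$$\Pr[W=(\lambda,\tau)\mid\beta,(A_l,y_l)_l]=\omega\cdot\prod_l\nu_l(A_l,y_l).$$

Here $\nu_l$ is the probability that agent $l$ is consistent with $\tau$, and $\omega$ is the probability of the label $\lambda$.

As functions of $A$, both $\nu_j$ and $\omega$ are Gaussian averages of functions with values in $[0,1]$. For any such average $\nu$, the correspondingly tilted Gaussian has relative entropy at most $\log(1/\nu)$. Talagrand's inequality bounds the shift of its mean, which gives

$$\|\nabla_A\log\nu\|_F^2\le(2p/\theta)\log(1/\nu).$$

Now $\mathbb E\log(1/\nu_j)\le H(W)$. Also, $\mathbb E\log(1/\omega)\le H(\Lambda)$, since $\omega$ is the conditional probability of the label given $\beta$, $(A_l,y_l)_l$ and the full transcript. Consequently $G:=\nabla_A\log\nu_j$ and $G':=\nabla_A\log\omega$ satisfy

$$\mathbb E\|G\|_F^2=o(h_-p^3),\qquad\mathbb E\|G'\|_F^2=O(p\log^2p).\tag{13}$$

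The matrix $G$ depends only on $(W,A,y)$. Given $\mathcal G$, the vector $d$ is centered with covariance $(1+1/\ell)ACA^T$. The last bound in (9) thus yields

$$\mathbb E\|G^Td\|\le\sqrt{2/h_-}\ \mathbb E\big[\|A\|_{\rm op}\|G\|_F\big]=o(p^{3/2}).\tag{14}$$

Integrate out the noisy copies and the private randomness. Hold fixed every remaining variable except $A$, including $y$ and all posterior samples. The logarithmic gradient of the joint density is

$$\Xi=-\frac{pA}{1+\theta}+\frac{w\beta^T}{\varsigma^2(\beta)}+G+G'+\sum_{a=1}^\ell\big(\Theta(\beta^a)-\langle\Theta\rangle\big),$$

where $\Theta(b):=(y-Ab)b^T/\varsigma^2(b)+\mathbb E[G'\mid\mathcal G,\beta=b]$. For any random vector $\phi$ with uniformly bounded entries, (12)–(14) give

$$\frac1p\,d^T\Xi\phi=-\phi^TA^Td+\frac V{\sigma^2}\phi^T\xi+o(p)\quad\text{in }L^1.\tag{15}$$

*Step 3: Integration by parts.* Define

$$R:=A^T\bar w/\sigma^2+\gamma\bar\beta,\qquad Z:=R-\gamma\beta,\qquad P:=A^Td/\sigma^2+\gamma\xi.$$

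Then $Z+P=A^Tw/\sigma^2$. Let $\phi_i$ be a fixed bounded smooth function, with bounded derivatives, of $(P_i,Z_i,\gamma)$ and of quantities held fixed in Step 2.

Consider the vector field $d\phi^T/p$ on the space of matrices $A$. One has $\sum_a\partial d_a/\partial A_{ai}=-n\xi_i$. When the $i$th column of $A$ moves in direction $d$, the derivatives of $P_i$, $Z_i$ and $\gamma$ are

$$\|d\|^2/\sigma^2,\qquad d^T\bar w/\sigma^2,\qquad0,$$

each up to $O(|(A^Td)_i|+|d^T\bar w|/p)$. By (12), the divergence of the field is

$$-\delta_j\phi^T\xi+\frac V{\sigma^2}\sum_i\partial_P\phi_i+o(p).$$

The field, its divergence and (15) are integrable, so the divergence and (15) have expectations summing to zero. Using $\delta_j-V/\sigma^2=\sigma^2\gamma$, this gives

$$\frac1p\sum_i\mathbb E\Big[P_i\phi_i-\Big(\frac{\delta_j}{\sigma^2}-\gamma\Big)\partial_P\phi_i\Big]\to0.\tag{16}$$

Put $x:=\gamma(\sigma^2+\operatorname{err}(\bar\beta))-\delta_j$. By (12), $\xi^TP/p=x+o(1)$ in $L^1$. Choosing $\phi_i=\xi_i\tanh x$ in (16) shows that $\mathbb E[x\tanh x]\to0$. Restoring the agent index,

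$$\gamma_j-\delta_jU_j\to0\quad\text{in probability}.\tag{17}$$

*Step 4: The extracted vectors are Gaussian.* Take a uniformly random coordinate of $(\beta,R_0,(Z_j,P_j)_{j\in\mathcal A})$, together with $\boldsymbol\gamma=(\gamma_j)_{j\in\mathcal A}$. These variables are tight. Consider any subsequential limit.

By (16) and Stein's characterization of the normal law, each $P_j$ is $\mathcal N(0,\delta_j/\sigma^2-\gamma_j)$ conditionally on all the other limiting variables.

On the other hand, $Z_j+P_j=A_j^Tw_j/\sigma^2$. By (5) and the law of large numbers, the empirical law of the coordinates of $(\beta,R_0-g\beta,(Z_j+P_j)_j)$ converges in probability to

$$\pi\otimes\mathcal N(0,g)\otimes\bigotimes_{j\in\mathcal A}\mathcal N(0,\delta_j/\sigma^2).$$

This limit is deterministic, so it is also the limiting law conditionally on $\boldsymbol\gamma$. Divide its characteristic function by those of the $P_j$. It follows that, given $\boldsymbol\gamma$, the limiting coordinate of $R_0+\sum_jR_j$ has the form

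$$\Gamma\beta+\sqrt\Gamma\,\mathcal N(0,1),\qquad\Gamma:=g+\sum_j\gamma_j,$$

with noise independent of $\beta\sim\pi$.

Let $Q_j$ consist of $(\tilde h_j,Y_j)$ and of $(\bar\beta_j,R_j,\gamma_j)$ rounded to multiples of $1/p$. Write $Q=(Q_j)_{j\in\mathcal A}$. The entries of $\beta$ are independent, so $I(\beta;W,Q)\ge\sum_iI(\beta_i;W,Q)$. Lower semicontinuity of mutual information and (17) now imply

$$I(\beta;W,Q)\ge p\,\mathbb E\,\mathsf i\Big(g+\sum_j\delta_jU_j\Big)-o(p).\tag{18}$$

*Step 5: Information left in the design.* The rounded part of $Q_j$ has entropy $O(p\log p)$. The matrix $A$ is independent of $\beta$ and of the fresh randomness used for $Y_j$. Hence

$$I(A;W,Q_j)\le H(W)+O(p\log p)=o(h_-p^2).$$

Apply Talagrand's inequality conditionally on $(W,Q_j)$. It produces a matrix $\tilde A$ with the law of $A$, independent of $(W,Q_j)$, such that $\mathbb E\|A-\tilde A\|_F^2=o(h_-p)$. Generate $\tilde A$ from $(A,W,Q_j)$ and fresh randomness. Then $\beta$ retains its posterior law given $(\mathcal G,Q_j,\tilde A)$. By (11),

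$$\operatorname{tr}\big[(A-\tilde A)C(A-\tilde A)^T\big]\le\|A-\tilde A\|_{\rm op}\|A-\tilde A\|_F\|C\|_F=o_P(p).$$

Let $\xi^\circ$ be $\beta$ minus the rounded $\bar\beta$. Since $\xi^\circ=\beta-\langle\beta\rangle+o_P(\sqrt p)$, we obtain $\|\tilde A\xi^\circ\|^2=\|d\|^2+o_P(p)$. Fix $\varepsilon\in(0,1)$. On $\{\operatorname{err}(\bar\beta)\ge\varepsilon\}$, (12) and (17) give

$$r:=\frac{p\|\tilde A\xi^\circ\|^2}{n(1+\theta)\|\xi^\circ\|^2}=\sigma^2U_j+o_P(1).$$

Put $\mathcal L:=\frac n2(r-1-\log r)\ge0$, with $\mathcal L=0$ if $\xi^\circ=0$. If $\tilde A$ were independent of $(\beta,W,Q_j)$, then $nr$ would be chi-squared. In that case $\Pr[\mathcal L>z]\le2e^{-z}$, and so $\mathbb Ee^{(1-\varepsilon)\mathcal L}\le2/\varepsilon$. Data processing and the variational formula for relative entropy yield

$$I(\beta;A,y\mid W,Q_j)\ge I(\beta;\tilde A\mid W,Q_j)\ge(1-\varepsilon)\mathbb E\mathcal L-\log(2/\varepsilon).$$

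On $\{\operatorname{err}(\bar\beta)<\varepsilon\}$ one has $f(U_j)=O(\varepsilon^2)$. Letting $\varepsilon\to0$ after $p\to\infty$ gives

$$I(\beta;A_j,y_j\mid W,Q_j)\ge p\delta_j\mathbb Ef(U_j)-o(p).\tag{19}$$

*Step 6: Summation.* The observation $Y_j$ adds $O(h_+p)$ information, and $Q_j$ is independent of $\beta$ given $\mathcal G_j$. Therefore

$$I(\beta;D_j\mid W)\ge I(\beta;Q_j\mid W)+I(\beta;A_j,y_j\mid W,Q_j)-o(p).$$

By (10), $\sum_jI(\beta;Q_j\mid W)\ge I(\beta;Q\mid W)-\operatorname{TC}(Q\mid W,\beta)$. The last term is $O(\log p)$, by data processing and Lemma 1. Combining these bounds with (18) and (19) proves (6). □

### D. Proof of Lemma 3

For $u\le u'$ and $\sigma\ge\sigma'$, the difference $F_\sigma(u,v)-F_{\sigma'}(u',v)$ is nondecreasing in $v$, and strictly increasing if $\sigma>\sigma'$. Hence the smallest minimizers are ordered. When $\sigma>\sigma'$, every minimizer of the first function is at most every minimizer of the second. Together with (3), this proves the monotonicity and convergence claims. By continuity, $u^*$ minimizes $F(u^*,\cdot)$.

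For fixed $k$, the convex hulls of the minimizer sets of $F_\sigma(u_k(\sigma),\cdot)$ have disjoint interiors as $\sigma$ varies. Uniqueness thus fails for at most countably many $\sigma$. The same holds for $u^*$. Exclude these values and the discontinuities of $u^*(\sigma)$. Exclude also those $\sigma$ for which $\sigma^2$ is a critical value of

$$\zeta(u):=1/u-\operatorname{mmse}(\delta u).$$

The last set is null by Sard's theorem.

Since $\zeta(u^*(\sigma))=\sigma^2$, monotonicity and continuity force $\zeta'(u^*)<0$. The derivative of $\Psi(u,\dots,u)$ is $\frac\delta2(\sigma^2-\zeta(u))$, so it is positive on some interval $(u^*,u^*+\varepsilon]$. By convexity of $f$, replacing all coordinates by their $\delta_j$-weighted mean cannot increase $\Psi$. Thus $\Psi>\Psi^*$ on $[u^*,u^*+\varepsilon]^J$, except at its lowest corner.

Now move only coordinate $j$, from $u^*$ to $v>u^*$. Since $\mathsf i$ is concave and $\delta_j\le\alpha$, the potential increases by at least

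$$\frac{\delta_j}\alpha\big[F(u^*,v)-F(u^*,u^*)\big]>0.$$

For $v\in[u^*+\varepsilon,\sigma^{-2}]$, strict positivity survives a small change in the other coordinates. Compactness gives ii). □

### E. Proof of Proposition 2

There are $O(p)$ transmitted numbers, with polynomial precision and bounded second moments. This gives the entropy bound.

Put $L_0=\{0\}$, $m_0=0$ and $E_0=\mathbb E\beta_1^2$. Let $\xi_l$ be the projection of $\beta$ onto $L_l^\perp$, and let $\hat E_l:=\|\xi_l\|^2/p$. The induction hypothesis after round $k$ is

$$\operatorname{err}(m_l)\to E_l\quad\text{and}\quad\hat E_l\to E_l\quad\text{in probability, for }l\le k.\tag{20}$$

It implies $\xi_l=\beta-m_l+o_P(\sqrt p)$. Steps 1–3 derive (5) and (8) after round $k$, with $D_1$ restricted to the open rows. Step 4 advances the induction. For $k=0$, only (22) is needed.

*Step 1: The replies are Gaussian observations.* Fix $j\ne1$, and let $\mathcal E_j$ denote its unrounded replies. Condition on $\beta$, on the data of the other agents, and on these replies through index $l$. Restrict $X_j$ to $L_l^\perp$, and project its range off $q_0,\dots,q_l$. In orthonormal coordinates, the resulting block $\tilde X_l$ has i.i.d. centered Gaussian rows with covariance

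$$\Sigma_l=(pI+\xi_l\xi_l^T/\sigma^2)^{-1}\quad\text{on }L_l^\perp.$$

To see this for $l=0$, condition on $y_j$. Row $a$ then has mean $y_{ja}\beta/(p(\sigma^2+\hat E_0))$ and covariance $\Sigma_0$. Projecting off $q_0=y_j/\|y_j\|$ removes the mean. Moreover, $O_0:=\sqrt p\,X_j^Tq_0$ has law $\mathcal N(a_0\beta,p\Sigma_0)$, with $a_0=\|y_j\|/(\sqrt p(\sigma^2+\hat E_0))$.

For $l\ge1$, let $b_l$ be the new unit direction of $L_l$, oriented so that $b_l^Tm_l\ge0$. Put $c_l=b_l^T\beta/\sqrt p$. The entries of $x:=\tilde X_{l-1}b_l$ have variance $(\sigma^2+\hat E_l)/(p(\sigma^2+\hat E_{l-1}))$. Given $x$, the rest of row $a$ has covariance $\Sigma_l$ and mean $-x_ac_l\xi_l/(\sqrt p(\sigma^2+\hat E_l))$. Projecting off $q_l=x/\|x\|$ proves the claim. It also shows that the projection $O_l$ of $-\sqrt p\,X_j^Tq_l$ onto $L_l^\perp$ has law

$$\mathcal N(a_l\xi_l,p\Sigma_l),\qquad a_l=\frac{\|x\|c_l}{\sigma^2+\hat E_l}.$$

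By (20), $c_l\to\sqrt{E_{l-1}-E_l}$. Hence $a_l\to\bar a_l\ge0$, where

$$\bar a_0^2=\frac{\delta_j}{\sigma^2+E_0},\qquad\bar a_l^2=\frac{\delta_j}{\sigma^2+E_l}-\frac{\delta_j}{\sigma^2+E_{l-1}},\qquad\sum_{l\le k}\bar a_l^2=\delta_ju_k.$$

The matrix $p\Sigma_l$ differs from the identity by a bounded matrix of bounded rank. Therefore

$$O_l=\bar a_l\xi_l+Z_l+o(\sqrt p)\quad\text{in }L^1,\tag{21}$$

where $Z_l$ is standard Gaussian and independent of the conditioning.

Carry out this construction sequentially for the agents outside $\mathcal A$. Their noises $Z_l$ are then mutually independent, and independent of $\beta$ and $(D_j)_{j\in\mathcal A}$. Summing $\bar a_l(O_l+\bar a_lm_l)$ over $l$ and over these agents gives (5). Rounding changes this sum by $o_P(1)$.

*Step 2: The information held by agent 1.* Put $g=(\delta-\alpha)u_k$, and let $Y_g=\sqrt g\,\beta+Z$ with independent noise. Compare the law of $\mathcal E=(\mathcal E_j)_{j\ne1}$ given $(\beta,D_1)$ with an ideal law. In the ideal law, $y_j$ and the vectors $x$ have their limiting variances, and $O_l\sim\mathcal N(\bar a_l\xi_l,I)$ on $L_l^\perp$. By Step 1 and the chain rule, the mean relative entropy of the true law with respect to the ideal one is $o(p)$.

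Bound $I(\beta;\mathcal E\mid D_1)$ by using as reference measure the mixture of ideal laws over $\beta'$ drawn from the posterior given $D_1$. With $z=\beta'-\beta$, the ideal log-likelihood ratio of $\beta'$ to $\beta$ is at least

$$\sum_{j,l}\Big[\bar a_l(O_l-\bar a_l\xi_l)^Tz-\tfrac12\bar a_l^2\|z\|^2\Big].$$

By (21), this equals $\sqrt g\,Z^Tz-\frac g2\|z\|^2+o(p)$ in $L^1$, uniformly over $\beta'$ in the cube. The main part is the log-likelihood ratio of $Y_g$. The transcript $\Pi$ is a function of $(\mathcal E,D_1)$, so

$$\mathcal B_{\{1\}}(\Pi)\le I(\beta;D_1,Y_g)+o(p)\le I(\beta;X_1,y_1,Y_g)+o(p).$$

It remains to show that, for every $v>0$,

$$I(\beta;X_1,y_1,Y_g)\le p\,[\mathsf i(g+\alpha v)+\alpha f(v)]+o(p).\tag{22}$$

Let $\mathcal I(n,g)$ and $e(n,g)$ be the information and the normalized MMSE given $n$ rows and $Y_g$. By the Gaussian entropy bound, one more row adds at most $\frac12\log(1+e/\sigma^2)\le f(v)+ve/2$. Using (9),

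$$\mathcal I(n+1,g)\le\mathcal I(n,g+v/p)+f(v)+\tfrac v2\big[e(n,g)-e(n,g+v/p)\big].$$

Averaged over an interval of $g$ of length $p^{-1/2}$, the last term is $O(p^{-1/2})$. Iterating over $n<N_1$ and using $\mathcal I(0,g)=p\,\mathsf i(g)$ proves (22). Take $v=u_{k+1}$.

*Step 3: The information held by agent $j\ne1$.* Given $(\Pi,\mathcal E_j)$, only $\tilde X_k$ remains unknown. Comparing it with an isotropic Gaussian block gives

$$I(\beta;X_j\mid\Pi,\mathcal E_j)\le N_j\,\mathbb Ef\big(1/(\sigma^2+\hat E_k)\big)=p\delta_jf(u_k)+o(p).$$

To account for rounding, put $\hat X=\sum_lq_lq_l^TX_j$. Then

$$\|y_j-X_j\beta\|^2=\|y_j-\hat X\beta\|^2+\|\tilde X_k\xi_k\|^2.$$

Fix $\Pi$ and integrate out $\tilde X_k$. In the resulting joint density, the only factor coupling $\mathcal E_j$ to $\beta$ is $\exp(-\|y_j-\hat X\beta\|^2/(2\sigma^2))$. The oscillation of its logarithm over a rounding cell, maximized over the cube, has mean $o(1)$. Hence $I(\beta;\mathcal E_j\mid\Pi)=o(1)$. Lemma 1 iii) and Step 2 now give (8).

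*Step 4: The next estimate.* For $\mathcal A=\{1\}$, (6) and (8) give

$$\mathbb EF(u_k,U_1)\le F(u_k,u_{k+1})+o(1).$$

The minimizer is unique. Thus, for all admissible $\theta$ and $h_1$,

$$U_1\to u_{k+1}\quad\text{in probability}.\tag{23}$$

With $\theta=h_1=1/\log p$, the estimate $\bar\beta_1$ carries $O(p/\log p)$ information beyond the open rows and the transcript. Lemma 2 therefore gives $\operatorname{err}(m_{k+1})\le E_{k+1}+o_P(1)$.

For the reverse bound, project $\beta$ onto $L_{k+1}$, round its $k+1$ coefficients, and clip the result to the cube. This estimate has error at most $\hat E_{k+1}+o(1)$. It is determined by $(\Pi,D_1)$, a list index, and $O(\log p)$ bits. Its information beyond $(\Pi,A_1,y_1)$ is thus $O(p/\sqrt{\log p})$. Applying (7) and (23) with $h_1=(\log p)^{-1/4}$ gives $\hat E_{k+1}\ge E_{k+1}-o_P(1)$. Since $\hat E_{k+1}\le\operatorname{err}(m_{k+1})$, (20) holds for $k+1$. □

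### F. Proof of Proposition 3

Choose $\bar u$ and $\Delta$ from Lemma 3 so that $\bar e:=1/\bar u-\sigma^2>E^*-\epsilon$. Fix the randomness of the given protocol so as not to decrease its success probability. Append a broadcast of its output, clipped to the cube and rounded to the grid $(M/p)\mathbb Z^p$. Pad the protocol to exactly $B=bp^2$ bits, where $1/\log p\le b\to0$.

Precede it by $K$ rounds of Algorithm 1, with transcript $\Pi_0$. Let $\Pi_t$ include the first $t$ further bits. Set

$$\theta=h_-=b^{1/3},\qquad\kappa=b^{1/4},\qquad h_+=b^{1/5}.$$

The entropy hypothesis of Proposition 1 then holds. Write $\varepsilon_K:=u^*-u_K$. Constants multiplying $\varepsilon_K$ below do not depend on $K$.

For each pair $(j,t)$, consider the posterior given $(\Pi_t,X_j',y_j)$. Call $\{\beta:\|\beta-m\|^2\le\bar ep\}$ a *ball* when $m$ is a grid point of the cube. Repeatedly select a ball whose not yet covered part has posterior mass at least $e^{-\kappa p}$, until none remains. At most $e^{\kappa p}$ balls are selected. Let $\mathcal C_{j,t}$ be the event that one of them contains $\beta$. Any grid-valued randomized function $m$ of $(\Pi_t,X_j',y_j)$ satisfies

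$$\Pr[\operatorname{err}(m)\le\bar e\ \text{ and not }\mathcal C_{j,t}]\le e^{-\kappa p}.\tag{24}$$

In particular, success implies $\mathcal C_{1,B}$, up to an event of vanishing probability. It suffices to show that the union of all $\mathcal C_{j,t}$ has probability $O(\varepsilon_K)+o(1)$.

Two consequences of (7) will be used:

- Since $m_K$ is public, $U_j\ge u_K-o_P(1)$ for every $j$.
- Suppose that $W$ ends at time $T$. By Lemma 1 ii), the center of a selected ball containing $\beta$ (zero if there is none) carries at most $\kappa p+O(\log p)$ information beyond $(W,A_j,y_j)$. Hence $U_j\ge\bar u-o_P(1)$ on $\mathcal C_{j,T}\cap\{h_j=h_+\}$.

Note also that $\Psi$ is bounded and Lipschitz on the range of the $U_j$.

*Step 1: Time zero.* Take $W=\Pi_0$ and all levels equal to $h_+$. By (23), $U_1\to u_{K+1}\le u^*<\bar u$. Hence $\Pr[\mathcal C_{1,0}]\to0$.

For $j\ne1$, take $\mathcal A=\{1,j\}$ and put $U_l:=u_K$ for $l\notin\mathcal A$. Inequalities (6) and (8) give

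$$\mathbb E\Psi(U_1,\dots,U_J)\le\Psi(u_{K+1},u_K,\dots,u_K)+o(1)\le\Psi^*+O(\varepsilon_K)+o(1).\tag{25}$$

All coordinates except the $j$th are within $\varepsilon_K+o_P(1)$ of $u^*$. Lemma 3 therefore gives $\Delta\Pr[\mathcal C_{j,0}]\le O(\varepsilon_K)+o(1)$.

*Step 2: Later times.* Let $T$ be the first time that some $\mathcal C_{j,t}$ occurs, and let $j^*$ be the least such agent. If none occurs, put $(T,j^*)=(B,0)$. With $\Lambda=(T,j^*)$, the pair $W=(\Lambda,\Pi_T)$ is a stopped transcript.

Give agent $j^*$ the level $h_+$, and all other agents the level $h_-$. Lemma 1 i), together with (6) and (8), shows that (25) holds with $\mathcal A$ containing all agents. On $\{j^*\ne0\}$ we have $U_{j^*}\ge\bar u-o_P(1)$. We claim that

$$U_j\le\bar u+o_P(1)\quad\text{on }\{T\ge1,\ j^*\ne j\}.\tag{26}$$

Let $m$ be $\bar\beta_j$ rounded to the grid when $j^*\ne j$, and zero otherwise. By Lemma 1 iii),

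$$I(\beta;m\mid W,X_j',y_j)=O((\theta+h_-)p)=o(\kappa p).$$

Lemma 2 supplies a list of $\lceil e^{\kappa p/2}\rceil$ grid points, drawn from $(W,X_j',y_j)$, which with probability tending to one contains a point as good as $m$.

Fix a label with $T=t\ge1$, and fix the value of the $t$th bit. The list is then a randomized function of $(\Pi_{t-1},X_j',y_j)$. On $\{T=t\}$, the event $\mathcal C_{j,t-1}$ fails. Apply (24) to each list element, and sum over the at most $2p^3$ choices of label and bit. The probability that $T\ge1$ and the list contains a point of error at most $\bar e$ is $O(p^3e^{-\kappa p/2})=o(1)$. This proves (26).

Thus, on $\{T\ge1\}$, Lemma 3 gives

$$\Psi(U_1,\dots,U_J)\ge\Psi^*+\Delta\mathbf 1\{j^*\ne0\}-O(\varepsilon_K)-o_P(1).$$

By Step 1, $\Pr[T=0]=O(\varepsilon_K)+o(1)$. Taking expectations and using (25) yields $\Pr[j^*\ne0]=O(\varepsilon_K)+o(1)$. Let $p\to\infty$, and then $K\to\infty$. □

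### G. Proof of Corollary 1

Consider the scalar channel with $g=2z\log(1/\vartheta)$. Given $\beta_1=1$, the posterior odds are

$$\frac\vartheta{1-\vartheta}e^{g/2+\sqrt gZ}=\vartheta^{1-z+o_P(1)}.$$

The ratio $\operatorname{mmse}(g)/\vartheta$ is the conditional mean, given $\beta_1=1$, of the posterior probability of zero. It therefore tends to $\mathbf 1\{z<1\}$ for $z\ne1$. Integration gives $\mathsf i(g)/(\vartheta\log(1/\vartheta))\to\min(z,1)$, locally uniformly.

Put $x=\vartheta u$ and $x'=\vartheta v$. By (3), minimizers have $x'\in[x_0,S]$, where $x_0:=S/(1+S)$. On this range, $F/(\vartheta\log(1/\vartheta))$ converges uniformly to

$$\min\{(d-a)x+ax',\,1\}+a\big(x'/S-1-\log(x'/S)\big).$$

This is the minimum of two strictly convex functions of $x'$. The first is minimized at $x_0$, with value $(d-a)x+a\log(1+S)$. The second is minimized at $S$, with value $1$.

Suppose that $(d-a)x_0+a\log(1+S)<1$. For each $x$ slightly above $x_0$, the minimizers are eventually below $x$. Monotonicity of (2) then gives $\vartheta u^*\to x_0$. Under the reverse inequality, $\vartheta u_1\ge x_0$ forces $\vartheta u_2\to S$, and hence $\vartheta u^*\to S$.

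The conclusion follows from $E^*/\vartheta=1/(\vartheta u^*)-1/S$. Both strict inequalities survive a small change of $S$, which covers the one-sided limits. □
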